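\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{dfn}{Definition}[section]
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{claim}[dfn]{Claim}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\md}{\operatorname{md}}
\newcommand{\lip}{\operatorname{lip}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\obs}{\operatorname{ObsDiam}}
\newcommand{\obsc}{\operatorname{ObsCRad}}
\newcommand{\obin}{\mathop{\mathrm{Obs}L^p\text{-}\mathrm{Var}}\nolimits}

\begin{document}

\title[Concentration of maps into CAT(0)-spaces]
{Concentration of maps from log-concave spaces into arbitrary CAT(0)-spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{53C23, 52A23, 46B85, 60E15}
\keywords{CAT(0)-space, center of mass, log-concave measure, nonlinear spectral gap, observable diameter, observable $L^p$-variation}

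\begin{abstract}
We study the concentration of maps from log-concave measures into nonpositively curved screens. Our main theorem states that the spectral gap of a log-concave measure for maps into any CAT(0)-space is at least half of its spectral gap for real functions. Nothing is assumed on the dimension or the singularities of the screen. We also prove dimension-free $L^p$-inequalities, $p\geq 1$, for every screen that has a contracting barycenter map and does not contain the Hamming cubes with bounded distortion. Log-concavity cannot be replaced by nonnegative curvature, as flat tori show.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the concentration of maps from log-concave measures into spaces of nonpositive curvature. By a \emph{log-concave space} we mean an mm-space $X=(\Omega,|\cdot|,\mu)$, where $\mu$ is a probability measure on $\R^n$ with a log-concave density, $\Omega$ is its support, and the distance is Euclidean. Convex bodies with normalized volume are the basic examples. For a map $f$ from $X$ to a metric space $Y$, the \emph{screen}, and for $p\geq1$, put
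\[
V_p(f):=\Big(\iint d_Y(f(x),f(y))^p\,d\mu(x)d\mu(y)\Big)^{1/p}.
\]
A sequence of $1$-Lipschitz maps $f_j:X_j\to Y_j$ may concentrate in three senses:

(i) (Concentration) $f_j$ is asymptotically constant in measure.

(ii) (Central concentration) The constant can be taken to be the center of mass of the push-forward measure.

(iii) ($L^p$-concentration) $V_p(f_j)\to0$.

Gromov \cite{gromov,gromovcat} began the study of the screens for which these properties follow from the concentration of real functions, with particular attention to CAT(0)-spaces. Funano \cite{funano} proved that each of them holds for $\R$-trees if and only if it holds for the real line.

To include screens of large or infinite dimension, one compares $V_2(f)$ with the energy of $f$. A Lipschitz map $f:X\to Y$ has a metric differential $\md f_x$, a seminorm on $\R^n$, at almost every $x$ (see Section 2). With $G$ a standard Gaussian vector in $\R^n$, put
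\[
|df|(x):=\big(\E\,\md f_x(G)^2\big)^{1/2},\qquad \lip f(x):=\max_{|v|=1}\md f_x(v).
\]
For a Riemannian screen these are the Hilbert--Schmidt norm and the operator norm of the differential. We write $\|df\|_p$ for the norm of $|df|$ in $L^p(\mu)$ and define
\[
\lambda_1(X;Y):=\inf\Big\{\frac{2\|df\|_2^2}{V_2(f)^2}\ \Big|\ f:X\to Y\text{ is Lipschitz and nonconstant}\Big\}.
\]
Then $\lambda_1(X):=\lambda_1(X;\R)>0$ is the usual spectral gap, and the problem is to bound $\lambda_1(X;Y)$ from below by a multiple of $\lambda_1(X)$.

Such bounds, or their analogues for graphs, are known for Hadamard manifolds \cite{gromovcat}, for CAT(0)-spaces whose Izeki--Nayatani invariant is less than one \cite{in}, and for spaces of finite Nagata dimension \cite{ns}. They fail for general CAT(0)-spaces, because the cone over an expander of logarithmic girth is a $2$-dimensional CAT(0)-space containing that expander with bounded distortion (see Gromov \cite{gromovcat}, Kondo \cite{kondo}, and Mendel and Naor \cite{mn2}). Bounds valid for \emph{all} CAT(0)-screens come from special structure of the source. Examples are cycles \cite{gromovcat}, Hamming cubes and trees \cite{kt}, and Gaussian measures, by the rotation argument of Maurey and Pisier \cite{pis2}. Caffarelli's theorem \cite{caf} extends the last case to uniformly log-concave measures, but it puts the convexity constant of the potential in place of $\lambda_1(X)$. For a convex body this constant is zero.

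We prove that log-concavity alone suffices.

\begin{thm}\label{t1}
For every log-concave space $X$ and every CAT(0)-space $Y$ with more than one point,
\[
\tfrac12\lambda_1(X)\leq\lambda_1(X;Y)\leq\lambda_1(X).
\]
\end{thm}

The constant $1/2$ is the one that the classical argument with the inverse of the exponential map gives for Hadamard manifolds.

The Kannan--Lov\'asz--Simonovits conjecture, settled in the recent preprints \cite{bk,bkl,sz}, states that $\lambda_1(X)$ is bounded below by a positive universal constant when the covariance matrix of $\mu$ is the identity. By Theorem \ref{t1} it extends to all CAT(0)-screens. We use those preprints only in the next statement, where $c(\nu)$ denotes the center of mass of $\nu$.

\begin{cor}\label{c1}
There is a universal constant $C$ such that, for every log-concave space $X$ with identity covariance matrix, every complete CAT(0)-space $Y$, and every Lipschitz map $f:X\to Y$,
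\[
\int d_Y\big(f(x),c(f_*\mu)\big)^2\,d\mu(x)\leq C\int|df|^2\,d\mu .
\]
\end{cor}

Our second theorem covers every exponent, including the isoperimetric endpoint $p=1$, and a larger class of screens. We call $Y$ \emph{barycentric} if it has a contracting barycenter map (Definition \ref{d1}). Following \cite{bmw}, we say that $Y$ has \emph{nontrivial type} if the Hamming cubes $\{0,1\}^m$ do not embed into $Y$, after rescaling, with bi-Lipschitz distortion bounded independently of $m$. Complete CAT(0)-spaces have both properties. Complete Busemann spaces \cite{esh,navas} and Banach spaces are barycentric.

\begin{thm}\label{t2}
Let $Y$ be a barycentric metric space of nontrivial type. There is a constant $C_Y$ such that, for every log-concave space $X$, every Lipschitz map $f:X\to Y$, and every $1\leq p<\infty$,
\[
V_p(f)\leq\frac{C_Y}{\sqrt{\lambda_1(X)}}\big(\|df\|_1+p\,\|\lip f\|_p\big).
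\]
For complete CAT(0)-spaces, $C_Y$ can be taken to be a universal constant.
\end{thm}

Let $\dim Y$ be the supremum of the covering dimensions of the compact subsets of $Y$, and let $\mathcal H_k$ be the class of complete CAT(0)-spaces with $\dim Y\leq k$. All complete $\R$-trees belong to $\mathcal H_1$. For log-concave sources we obtain the theorems of \cite{funano} in every dimension. The observable invariants are recalled in Section 2.

\begin{cor}\label{c2}
Let $k,p\geq1$. For every log-concave space $X$ and $Y\in\mathcal H_k$,
\begin{equation}\label{e1}
\obin_Y(X)\leq C(\sqrt k+p)\obs_{\R}(X;-1/4),
\end{equation}
where $C$ is universal. For a sequence $\{X_j\}$ of log-concave spaces, the following are equivalent, the suprema being taken over $Y\in\mathcal H_k$.
\begin{align}
&\obs_{\R}(X_j;-\kappa)\to0\ \text{ for every }\kappa>0.\label{e2}\\
&\textstyle\sup_Y\obs_Y(X_j;-\kappa)\to0\ \text{ for every }\kappa>0.\label{e3}\\
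&\textstyle\sup_Y\obsc_Y(X_j;-\kappa)\to0\ \text{ for every }\kappa>0.\label{e4}\\
&\textstyle\sup_Y\obin_Y(X_j)\to0.\label{e5}
\end{align}
\end{cor}

For general mm-spaces this equivalence fails already when $k=2$, by the cones over expanders. The next statement shows that nonnegative curvature of the source is not enough for Theorem \ref{t1}, and it determines the worst loss over all screens.

\begin{prop}\label{p1}
There are universal constants $c,C>0$ such that the following hold for every $n$.

$(1)$ There are a flat $n$-torus $T$, with normalized volume, and a complete CAT(0)-space $Y$ such that $\lambda_1(T;Y)\leq C\lambda_1(T)/n$.

$(2)$ For every log-concave space $X$ in $\R^n$ and every metric space $Y$, we have $\lambda_1(X;Y)\geq c\lambda_1(X)/\log(2n)$. For some such $X$ we have $\lambda_1(X;\ell_\infty^n)\leq C\lambda_1(X)/\log(2n)$.
\end{prop}

In particular the type hypothesis in Theorem \ref{t2} cannot simply be deleted. We do not claim that it is the weakest possible, nor that barycenters are necessary, nor that the constant $1/2$ in Theorem \ref{t1} is optimal.

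The proofs rest on one estimate, proved in Section 3: the derivative of the Langevin flow of $\mu$, multiplied on both sides by arbitrary square integrable positive matrix fields, decays in trace norm at the rate $\lambda_1(X)/2$. Together with Reshetnyak's quadruple inequality, this gives Theorem \ref{t1}. In Section 4 we use the same estimate to show that taking barycenters along the flow decreases the energy of a map by a definite factor. Section 5 completes the proofs.

\section{Preliminaries}

We denote by $\|A\|$ the operator norm of a matrix and by $\|A\|_{S_r}$ its Schatten $r$-norm. A \emph{positive} matrix is a symmetric positive semidefinite one. For a matrix field $A$ we put $\|A\|_2^2:=\int\|A(x)\|_{S_2}^2\,d\mu(x)$.

\subsection{Basics of the concentration}

Let $X$ be an mm-space with probability measure $\mu$ and let $\kappa>0$. The \emph{observable diameter} $\obs_Y(X;-\kappa)$ is the supremum, over $1$-Lipschitz maps $f:X\to Y$, of the infimal diameter of a Borel set of $f_*\mu$-measure at least $1-\kappa$. The \emph{observable central radius} $\obsc_Y(X;-\kappa)$ is defined in the same way from the infimal radius of a ball about $c(f_*\mu)$ of measure at least $1-\kappa$. The \emph{observable $L^p$-variation} $\obin_Y(X)$ is the supremum of $V_p(f)$ over the same maps.

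\begin{thm}[{E.~Milman, cf.~\cite{mil1,mil2}}]\label{milman}
Let $X$ be a log-concave space. If the $r$-neighborhood of every set of measure at least $1/2$ has measure at least $3/4$, then $\lambda_1(X)^{-1/2}\leq Cr$, where $C$ is universal.
\end{thm}

By considering the distance function from the set, we see that every $r>\obs_{\R}(X;-1/4)$ has this property. Hence
\begin{equation}\label{e6}
\lambda_1(X)^{-1/2}\leq C\obs_{\R}(X;-1/4).
\end{equation}

\subsection{Basics of metric differentials}

\begin{thm}[{Kirchheim, cf.~\cite{kir}}]
Let $f$ be a Lipschitz map from an open subset of $\R^n$ to a metric space $Y$. For almost every $x$ there is a seminorm $\md f_x$ on $\R^n$ such that
\begin{equation}\label{e7}
d_Y(f(x+v),f(x+w))=\md f_x(v-w)+o(|v|+|w|).
\end{equation}
\end{thm}

We call $f$ \emph{differentiable} at $x$ if \eqref{e7} holds. Every normed space $(\R^n/\ker\md f_x,\md f_x)$ that arises in this way, for any $n$, $f$, and $x$, is called a \emph{tangent normed space} of $Y$.

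For a seminorm $N$ on $\R^n$ put $\ell(N):=(\E N(G)^2)^{1/2}$, so that $|df|(x)=\ell(\md f_x)$. For a linear map $A$ from $\R^n$ to a normed space put $\ell(A):=\ell(\|A\,\cdot\|)$. If $\|T\|\leq1$, then $G$ has the law of $TG$ plus an independent centered Gaussian vector. Jensen's inequality therefore gives
\begin{equation}\label{e8}
\ell(N\circ T)\leq\|T\|\,\ell(N)\quad\text{for every matrix }T.
\end{equation}
Since $N$ dominates a linear functional of Euclidean norm $\max_{|v|=1}N(v)$, we also have $\lip f\leq|df|$.

\begin{lem}\label{rank}
If $\dim Y\leq k$ and $f:X\to Y$ is a $1$-Lipschitz map from a log-concave space, then $|df|\leq\sqrt k$ almost everywhere.
\end{lem}
\begin{proof}
Let $f$ be differentiable at an interior point $x$. Suppose that $\md f_x$ is a norm on some $(k+1)$-dimensional subspace. Take a cube of small side $s$ in this subspace, translated to have center $x$. By \eqref{e7}, the fibers of $f$ in the cube have diameter less than $s/2$. The image of the cube has arbitrarily fine open covers of multiplicity at most $k+1$. Pulling back a fine one, we cover the cube with multiplicity at most $k+1$ by open sets of diameter less than $s$. This contradicts Lebesgue's covering theorem. Thus $\md f_x(v)\leq|Pv|$, where $P$ is the orthogonal projection onto $(\ker\md f_x)^\perp$ and has rank at most $k$.
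\end{proof}

\subsection{CAT(0)-spaces, barycenters, and type}

We refer to \cite{bh,sturm} for CAT(0)-spaces. Any four points of such a space satisfy Reshetnyak's quadruple inequality (cf.~\cite[Section 2]{sturm})
\begin{equation}\label{e9}
|d(y,z)^2+d(y',z')^2-d(y,z')^2-d(y',z)^2|\leq2\,d(y,y')\,d(z,z').
\end{equation}

\begin{lem}\label{euclid}
The tangent normed spaces of a CAT(0)-space are Euclidean.
\end{lem}
\begin{proof}
Let $N=\md f_x$. Apply \eqref{e9} to the images of $x$, $x+sv$, $x+s(v+w)$, $x+sw$, in the roles of $y,y',z,z'$, and let $s\to0$. We get $N(v+w)^2+N(v-w)^2\leq2N(v)^2+2N(w)^2$. Replacing $v,w$ by $v+w,v-w$ gives the opposite inequality, so the parallelogram law holds.
\end{proof}

\begin{dfn}\label{d1}\upshape
A \emph{contracting barycenter map} on $Y$ assigns to each finitely supported probability measure $\nu$ on $Y$ a point $\beta(\nu)\in Y$, in such a way that $\beta(\delta_y)=y$ and $d_Y(\beta(\nu),\beta(\nu'))\leq W_1(\nu,\nu')$. Here $W_1$ is the $L^1$-Wasserstein distance.
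\end{dfn}

In a complete CAT(0)-space the center of mass has these properties for all separably supported probability measures with finite first moment \cite[Theorem 6.3]{sturm}. When the second moment is finite, it also satisfies the variance inequality \cite[Section 4]{sturm}
\begin{equation}\label{e10}
\int d(z,y)^2\,d\nu(y)\geq d(z,c(\nu))^2+\int d(c(\nu),y)^2\,d\nu(y).
\end{equation}

\begin{thm}[{Pisier, cf.~\cite{pis1,maurey}}]\label{pisier}
For every $m_0$ there are $q\in[2,\infty)$ and $K\geq1$ with the following property. Let $E$ be a finite-dimensional normed space with no subspace $2$-isomorphic to $\ell_1^{m_0}$. Then both $E$ and $E^*$ satisfy:

$(a)$ (Cotype) $(\sum_j\|u_j\|^q)^{1/q}\leq K(\E\|\sum_j\epsilon_ju_j\|^2)^{1/2}$ for all vectors $u_j$, where the $\epsilon_j$ are independent random signs.

$(b)$ ($K$-convexity) If $u$ is a random vector of the space, defined jointly with a standard Gaussian vector $G$, then the linear map $A:v\mapsto\E[\langle G,v\rangle u]$ satisfies $\ell(A)\leq K(\E\|u\|^2)^{1/2}$.
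\end{thm}

Suppose that $Y$ has nontrivial type. Then some cube $\{0,1\}^{m_0}$ does not embed into $Y$ with distortion $3$. By \eqref{e7}, no tangent normed space of $Y$ contains a $2$-isomorphic copy of $\ell_1^{m_0}$. Hence $(a)$ and $(b)$ hold for all of them and their duals, with the same $q$ and $K$. For CAT(0)-spaces we may take $q=2$ and $K=1$ by Lemma \ref{euclid}.

For linear maps $A:\R^n\to E$ and $B:\R^n\to E^*$, put
\[
\langle B,A\rangle:=\sum_i\langle Be_i,Ae_i\rangle=\E\langle BG,AG\rangle .
\]
Apply $(b)$ to a unit vector of $L^2(E^*)$ that norms $AG\in L^2(E)$. We find that
\begin{equation}\label{e11}
\text{for every $A$ there is $B$ with }\ell(B)\leq K\text{ and }\langle B,A\rangle=\ell(A).
\end{equation}

\subsection{Regular spaces and the Langevin flow}

We call a log-concave space \emph{regular} if $d\mu=e^{-\psi}dx$ on $\R^n$, where $\psi$ is smooth, each derivative of $\psi$ of order at least two is bounded, and $H:=\nabla^2\psi\geq\alpha I$ for some $\alpha>0$. None of our final constants depends on $\alpha$.

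\begin{lem}\label{approx}
For every log-concave space $X$ there are regular spaces $X_j$ in the same dimension such that $\mu_j\to\mu$ in total variation and $\liminf_j\lambda_1(X_j)\geq\lambda_1(X)$.
\end{lem}
\begin{proof}
Convolve $\mu$ with the Gaussian measure of covariance $\varepsilon I$. By tensorization, this increases $1/\lambda_1$ by at most $\varepsilon$. The new potential $\psi$ is smooth and convex. Its derivatives of order at least two are bounded, since they are given by cumulants of log-concave measures with covariance at most $\varepsilon I$.

Next multiply the density by $e^{-\alpha|x|^2/2}$ and normalize. Up to normalization, the substitution $w=ue^{-\alpha|x|^2/4}$ is unitary and turns the new Dirichlet form into
\[
\int\Big(|\nabla w|^2+\Big(\frac{\alpha^2|x|^2}4+\frac{\alpha\langle x,\nabla\psi\rangle}2-\frac{\alpha n}2\Big)w^2\Big)e^{-\psi}dx .
\]
We have $\langle x,\nabla\psi(x)\rangle\geq\min\psi-\psi(0)$ by convexity. By the min-max principle, $\lambda_1$ decreases by at most $O(\alpha)$. Let $\alpha\to0$ and then $\varepsilon\to0$.
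\end{proof}

A Lipschitz map on $\Omega$ extends to $\R^n$ through the nearest point projection. The function $|df|$ is then bounded, and $V_p(f)$ is lower semicontinuous in the measure. It therefore suffices to prove inequalities of the form $V_p(f)\leq C\lambda_1(X)^{-1/2}\|df\|_r$ for regular spaces.

From here to the end of Section 4, $X$ is regular and $\lambda:=\lambda_1(X)$. The operator $L:=\Delta-\langle\nabla\psi,\nabla\rangle$ is essentially self-adjoint on $C_c^\infty(\R^n)\subset L^2(\mu)$. We put $P_t:=e^{tL}$. For a Brownian motion $W$, let $\Phi_t$ be the \emph{Langevin flow}
\[
\Phi_t(x)=x-\int_0^t\nabla\psi(\Phi_s(x))\,ds+\sqrt2\,W_t .
\]
Each $\Phi_t$ is a diffeomorphism, $P_tu(x)=\E u(\Phi_t(x))$, and $\Phi_t(x)$ has a density for $t>0$. The derivative $Q_t:=D\Phi_t(x)$ solves $\dot Q_t=-H(\Phi_t(x))Q_t$, so that $\|Q_t\|\leq e^{-\alpha t}$. We write $\xi_t:=\Phi_t(\xi_0)$ for the stationary process, where $\xi_0$ has law $\mu$ and is independent of $W$. In expressions involving $\xi$, the starting point in $Q_t$ and in $M_t$ below is $\xi_0$.

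We have
\begin{equation}\label{e12}
\nabla P_tu(x)=\E[Q_t^T\nabla u(\Phi_t(x))]=\E[u(\Phi_t(x))M_t],\qquad M_t:=\frac1{\sqrt2\,t}\int_0^tQ_s^T\,dW_s .
\end{equation}
The last expression is Bismut's formula, and it is valid for every bounded Borel function $u$ (cf.~\cite{el}). If $W'$ is an independent Brownian motion, then $\int Q^TdW\pm\int(I-Q^TQ)^{1/2}dW'$ are Brownian motions by L\'evy's theorem. Thus, for each starting point,
\begin{equation}\label{e13}
M_t=\frac{G^++G^-}{2\sqrt{2t}},
\end{equation}
where each of $G^+$ and $G^-$ is a standard Gaussian vector.

\begin{lem}\label{kernel}
Let $h$ be a smooth function on $\R^n\times\R^n$ whose derivatives of order at most two have polynomial growth. Then
\begin{align}
\E h(\xi_0,\xi_t)-\E h(\xi_0,\xi_0)&=-\int_0^t\E\sum_i\partial_x\partial_yh(\xi_0,\xi_s)(e_i,Q_se_i)\,ds\label{e14}\\
&=-\int_0^t\E\langle\nabla_xh(\xi_0,\xi_s),M_s\rangle\,ds.\label{e15}
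\end{align}
\end{lem}
\begin{proof}
If $h(x,y)=w(x)u(y)$ with $u,w\in C_c^\infty$, this follows from \eqref{e12} and $\frac d{ds}\int wP_su\,d\mu=-\int\langle\nabla w,\nabla P_su\rangle\,d\mu$. Sums of such products approximate every compactly supported smooth $h$ in the $C^2$-norm, and the general case follows by cutting off. The limits are justified because $\|Q_s\|\leq1$, $\E|M_s|^2\leq n/(2s)$, and $\mu$ has moments of all orders.
\end{proof}

Let $\chi_\varepsilon\geq0$ be a smooth mollifier supported in the ball of radius $\varepsilon$.

\begin{lem}\label{move}
For every metric space $Y$ and every Lipschitz map $f:\R^n\to Y$,
\[
\E\,d_Y(f(\xi_0),f(\xi_t))\leq\sqrt{2t}\,\|df\|_1 .
\]
\end{lem}
\begin{proof}
Let $h$ be the function $d_Y(f(x),f(y))$ mollified in both variables. Then $|\langle\nabla_xh(x,y),v\rangle|\leq N_x(v):=\int\md f_{x-z}(v)\chi_\varepsilon(z)\,dz$ for all $y$. By \eqref{e13},
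\[
\E[N_{\xi_0}(M_s)\mid\xi_0]\leq\frac{\ell(N_{\xi_0})}{\sqrt{2s}}\leq\frac{(\chi_\varepsilon*|df|)(\xi_0)}{\sqrt{2s}} .
\]
Insert this in \eqref{e15} and let $\varepsilon\to0$.
\end{proof}

\section{Decay of the derivative of the flow in trace norm}

This section proves the estimate on which both main theorems depend.

\begin{prop}\label{key}
Let $A$ and $B$ be square integrable Borel fields of positive matrices. Then, for every $t\geq0$,
\begin{align}
\E\tr\big(A(\xi_0)Q_t^TB(\xi_t)Q_t\big)&\leq e^{-\lambda t}\|A\|_2\|B\|_2,\label{e16}\\
\E\|B(\xi_t)Q_tA(\xi_0)\|_{S_1}&\leq e^{-\lambda t/2}\|A\|_2\|B\|_2.\label{e17}
\end{align}
\end{prop}

For gradient fields, the following lemma is a direct consequence of Bochner's formula. We need it for all vector fields. For convex domains this is due to Guerini and Savo \cite{gs}, and we follow their idea of comparing $1$-forms with $2$-forms.

\begin{lem}\label{field}
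Every vector field $\omega$ in the Sobolev space $H^1(\mu;\R^n)$ satisfies
\[
\mathcal Q(\omega):=\int\big(\|D\omega\|_{S_2}^2+\langle H\omega,\omega\rangle\big)\,d\mu\geq\lambda\int|\omega|^2\,d\mu .
\]
\end{lem}
\begin{proof}
Let $\sigma\geq\alpha$ be the infimum of $\mathcal Q$ on the unit sphere of $L^2(\mu;\R^n)$. Since $|\nabla\psi|^2/4-\Delta\psi/2\to\infty$ at infinity, $L$ has compact resolvent. The infimum is therefore attained by a smooth field $\omega$ with $-L\omega+H\omega=\sigma\omega$. Put
\[
u:=\operatorname{div}\omega-\langle\nabla\psi,\omega\rangle,\qquad\eta_{ij}:=\partial_i\omega_j-\partial_j\omega_i .
\]
Integration by parts gives $\mathcal Q(\omega)=\|u\|_2^2+\frac12\|\eta\|_2^2$, first for compactly supported fields and then on $H^1$ by density. Hence $u$ and $\eta$ are square integrable and are not both zero. Differentiating the equation for $\omega$, we get
\[
-Lu=\sigma u,\qquad -L\eta+H\eta+\eta H=\sigma\eta .
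\]
By essential self-adjointness, $u$ and the entries of $\eta$ belong to the domain of $L$. Pair the second equation with $\eta$ and apply the definition of $\sigma$ to each column:
\[
\sigma\|\eta\|_2^2=\sum_j\mathcal Q(\eta e_j)+\int\tr(\eta H\eta^T)\,d\mu\geq(\sigma+\alpha)\|\eta\|_2^2 .
\]
Thus $\eta=0$. It follows that $u$ is an eigenfunction of $-L$ with eigenvalue $\sigma>0$, and so $\sigma\geq\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
By the Feynman--Kac formula,
\[
(\mathcal S_tB)(x):=\E[Q_t^TB(\Phi_t(x))Q_t]
\]
is the semigroup on square integrable matrix fields generated by the self-adjoint operator $B\mapsto LB-HB-BH$. The quadratic form of its negative is
\[
\sum_j\mathcal Q(Be_j)+\int\tr(BHB^T)\,d\mu\geq\lambda\|B\|_2^2,
\]
by Lemma \ref{field}. Hence $\|\mathcal S_tB\|_2\leq e^{-\lambda t}\|B\|_2$, which gives \eqref{e16}.

Abbreviate $A=A(\xi_0)$ and $B=B(\xi_t)$. H\"older's inequality for Schatten norms gives
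\begin{align*}
\|BQ_tA\|_{S_1}&\leq\|B^{1/2}\|_{S_4}\,\|B^{1/2}Q_tA^{1/2}\|_{S_2}\,\|A^{1/2}\|_{S_4}\\
&=\|B\|_{S_2}^{1/2}\,\big(\tr(AQ_t^TBQ_t)\big)^{1/2}\,\|A\|_{S_2}^{1/2}.
\end{align*}
Take expectations, use H\"older's inequality with exponents $4,2,4$, and apply \eqref{e16}. This proves \eqref{e17}.
\end{proof}

The passage to square roots in this proof is close in spirit to the matrix-valued Kato inequality used for real functions in \cite{moment}.

\section{Barycenters along the flow}

In this section $Y$ is a metric space of nontrivial type with a contracting barycenter map $\beta$, and $q,K$ are the constants attached to $Y$ after Theorem \ref{pisier}. Barycenters have been used before as nonlinear Markov operators, notably by Mendel and Naor \cite{mn1}. Here we estimate their effect on metric differentials.

We first attach a positive matrix to a seminorm that need not be Euclidean. The lemma and its proof are adapted from Pisier's noncommutative factorization theorem \cite{pis3}. Let $\mathcal P$ be the compact set of positive $n\times n$ matrices $a$ with $\|a\|_{S_2}=1$.

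\begin{lem}\label{factor}
Let $N$ be a seminorm on $\R^n$ that satisfies the cotype inequality $(a)$. There is $a\in\mathcal P$ such that
\begin{equation}\label{e18}
\ell(N\circ T)\leq2K\,\ell(N)\,\|aT\|_{S_2}^{2/q}\qquad\text{whenever }\|T\|\leq1.
\end{equation}
\end{lem}
\begin{proof}
We may assume that $N\neq0$. Call a finite family of matrices $(T_j)$ \emph{admissible} if $\sum_jT_jT_j^T\leq I$, and let $M>0$ be the supremum of $(\sum_j\ell(N\circ T_j)^q)^{1/q}$ over such families. Apply $(a)$ to the vectors $T_jG_j$, with independent standard Gaussian vectors $G_j$. Minkowski's inequality and \eqref{e8} give
\[
\Big(\sum_j\ell(N\circ T_j)^q\Big)^{1/q}\leq K\Big(\E\,N\Big(\sum_jT_jG_j\Big)^2\Big)^{1/2}\leq K\ell(N).
\]
So $M\leq K\ell(N)$.

Choose an admissible family of value at least $(1-\varepsilon)M$, and put
\[
\pi(Z):=M^{-1}\Big(\sum_j\ell(N\circ ZT_j)^q\Big)^{1/q}.
\]
This is a seminorm on matrices with $\pi(Z)\leq\|Z\|$ and $\pi(I)\geq1-\varepsilon$. By the Hahn--Banach theorem there is a linear functional $\varphi_\varepsilon$ with $|\varphi_\varepsilon|\leq\pi$ and $\varphi_\varepsilon(I)=\pi(I)$. If $\|T\|\leq1$ and $Z:=(I-TT^T)^{1/2}$, then $T$ together with the matrices $ZT_j$ forms an admissible family. Hence
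\[
\ell(N\circ T)^q\leq M^q(1-|\varphi_\varepsilon(Z)|^q).
\]
A limit point $\varphi$ of $\varphi_\varepsilon$ as $\varepsilon\to0$ satisfies the same inequality, and $\|\varphi\|=\varphi(I)=1$. Such a functional is nonnegative on positive matrices. On symmetric matrices it thus has the form $\varphi(Z)=\tr(a^2Z)$ with $a\in\mathcal P$. From $Z\geq I-TT^T$ we get $\varphi(Z)\geq1-\|aT\|_{S_2}^2$. Therefore $\ell(N\circ T)^q\leq qM^q\|aT\|_{S_2}^2$, and $q^{1/q}\leq2$ finishes the proof.
\end{proof}

\begin{lem}\label{pair}
Let $E$ be a normed space, and let $A:\R^n\to E$ and $B:\R^n\to E^*$ be linear. Suppose that $\|Av\|\leq N(v)$ for all $v$, and that the pairs $(N,a)$ and $(\|B\,\cdot\|,b)$ satisfy \eqref{e18}. If $\|Q\|\leq1$, then
\[
|\langle B,AQ\rangle|\leq4K\,\ell(B)\,\ell(N)\,\|aQb\|_{S_1}^{1/q}.
\]
\end{lem}
\begin{proof}
Put $s:=(Q^Ta^2Q)^{1/2}$, and let $\Pi$ be the projection onto the negative spectral subspace of $b^2-s^2$. The Powers--St{\o}rmer inequality \cite{ps} states that $\|b-s\|_{S_2}^2\leq\|b^2-s^2\|_{S_1}$. It gives
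\begin{align*}
\|b\Pi\|_{S_2}^2+\|aQ(I-\Pi)\|_{S_2}^2&=\tfrac12\big(\tr b^2+\tr s^2-\|b^2-s^2\|_{S_1}\big)\\
&\leq\tr(sb)\leq\|sb\|_{S_1}=\|aQb\|_{S_1}.
\end{align*}
Now $\langle B,AQ\rangle=\langle B\Pi,AQ\rangle+\langle B,AQ(I-\Pi)\rangle$. By the Cauchy--Schwarz inequality and \eqref{e8}, its absolute value is at most
\[
\ell(B\Pi)\,\ell(N)+\ell(B)\,\ell\big(N\circ Q(I-\Pi)\big).
\]
Apply \eqref{e18} to $\ell(B\Pi)$ and to the last factor.
\end{proof}

\begin{prop}\label{smooth}
There is $C_0=C_0(q,K)$ such that every Lipschitz map $f:\R^n\to Y$ satisfies $V_1(f)\leq C_0\lambda^{-1/2}\|df\|_2$.
\end{prop}
\begin{proof}
Put $t:=2q\log(24K^2)/\lambda$. Let $\Phi^1,\Phi^2,\dots$ be independent copies of $\Phi_t$, with derivatives $Q^1,Q^2,\dots$. Define
\[
F(x_1,\dots,x_m):=\beta\Big(\frac1m\sum_{j=1}^m\delta_{f(x_j)}\Big),\qquad f_m(x):=F(\Phi^1(x),\dots,\Phi^m(x)).
\]
Since $\beta$ is contracting,
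\begin{equation}\label{e19}
d_Y\big(F(x_1,\dots,x_m),F(x_1',\dots,x_m')\big)\leq\frac1m\sum_jd_Y(f(x_j),f(x_j')).
\end{equation}
In particular, the Lipschitz constant of $f_m$ is at most $e^{-\alpha t}$ times that of $f$. As $F(x,\dots,x)=f(x)$, Lemma \ref{move} also gives
\begin{equation}\label{e20}
\E\int d_Y(f,f_m)\,d\mu\leq\sqrt{2t}\,\|df\|_2 .
\end{equation}

\begin{claim}
For large $m$ we have $\E\|df_m\|_2\leq\frac15\|df\|_2$.
\end{claim}
\begin{proof}
We may assume that $\|df\|_2>0$, since otherwise $f$ is constant. The pairs $(N,a)$ satisfying \eqref{e18} form a closed set, and $\mathcal P$ is compact. By Lemma \ref{factor} and measurable selection, there is a Borel map $a:\R^n\to\mathcal P$ such that $(\md f_x,a(x))$ satisfies \eqref{e18} wherever $f$ is differentiable.

Fix $x$ and put $x_j:=\Phi^j(x)$. The point $(x_1,\dots,x_m)$ has a density in $\R^{nm}$. So, almost surely, $F$ is differentiable at this point and $f$ is differentiable at every $x_j$. Let $E$ be the tangent normed space of $Y$ given by $\md F$ at this point. Let $A_jv\in E$ be the class of the vector with $mv$ in the $j$-th block and zeros elsewhere. By \eqref{e19} we have $\|A_jv\|\leq\md f_{x_j}(v)$. By the chain rule, $\md(f_m)_x(v)=\|Av\|$, where $A:=\frac1m\sum_jA_jQ^j$.

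Choose $B$ for this $A$ by \eqref{e11}, and apply Lemma \ref{factor} to the seminorm $\|B\,\cdot\|$. Lemma \ref{pair} then yields
\begin{equation}\label{e21}
|df_m|(x)\leq4K^2\max_{b\in\mathcal P}\frac1m\sum_{j=1}^m|df|(x_j)\,\|a(x_j)Q^jb\|_{S_1}^{1/q}.
\end{equation}
The summands are independent and identically distributed. They are uniformly bounded and uniformly equicontinuous in $b$. By the law of large numbers, the maximum in \eqref{e21} converges almost surely, as $m\to\infty$, to
\[
\Theta(x):=\max_{b\in\mathcal P}\E\big[|df|(\Phi_t(x))\,\|a(\Phi_t(x))Q_tb\|_{S_1}^{1/q}\big].
\]
Fubini's theorem and bounded convergence give $\limsup_m\E\|df_m\|_2\leq4K^2\|\Theta\|_2$.

Let $b(x)$ be a Borel choice of maximizer, and put $J:=\Theta(\xi_0)|df|(\xi_t)$. We use H\"older's inequality, and then \eqref{e17} for the fields $\Theta b$ and $|df|a$:
\begin{align*}
\|\Theta\|_2^2&=\E\big[J\,\|a(\xi_t)Q_tb(\xi_0)\|_{S_1}^{1/q}\big]\\
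&\leq\big(\E\big[J\,\|a(\xi_t)Q_tb(\xi_0)\|_{S_1}\big]\big)^{1/q}(\E J)^{1-1/q}
\leq e^{-\lambda t/(2q)}\|\Theta\|_2\|df\|_2 .
\end{align*}
By the choice of $t$, we obtain $4K^2\|\Theta\|_2\leq\frac16\|df\|_2$. This proves the claim.
\end{proof}

By the claim, \eqref{e20}, and Markov's inequality, some realization $f'$ of some $f_m$ satisfies both
\[
\|df'\|_2\leq\tfrac12\|df\|_2\quad\text{and}\quad\int d_Y(f,f')\,d\mu\leq2\sqrt{2t}\,\|df\|_2 .
\]
Hence $V_1(f)\leq V_1(f')+4\sqrt{2t}\,\|df\|_2$. Repeat the construction with $f'$ in place of $f$, and so on. The Lipschitz constants of the resulting maps tend to zero, and so do their variations. Summing the geometric series, we get $V_1(f)\leq8\sqrt{2t}\,\|df\|_2$.
\end{proof}

We now replace $\|df\|_2$ by $\|df\|_1$. For real functions, this step is the semigroup argument of Ledoux \cite{ledoux} and E.~Milman \cite{mil1}. It gives an inequality without derivatives, which says that the Langevin chain is an expander with respect to $Y$.

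\begin{prop}\label{expander}
There is $C_1=C_1(q,K)$ such that, for $t=C_1/\lambda$, every Borel map $f:\R^n\to Y$ with separable image and $V_1(f)<\infty$ satisfies
\[
V_1(f)\leq52\,\E\,d_Y(f(\xi_0),f(\xi_t)).
\]
\end{prop}
\begin{proof}
Choose $C_1\geq1$ with $8KC_0/\sqrt{2C_1}\leq1/2$. Put $V:=V_1(f)$, which we may assume to be positive, and $\theta:=\E\,d_Y(f(\xi_0),f(\xi_t))$. Choose $y_0\in Y$ such that $\rho:=d_Y(f,y_0)$ has integral at most $V$.

We first truncate $f$. If $\mu(U)\leq1/2$, the spectral gap gives
\[
\mathbb P(\xi_0\in U,\ \xi_t\notin U)\geq(1-e^{-\lambda t})\mu(U)(1-\mu(U))\geq\mu(U)/4 .
\]
Apply this to $U=\{\rho>s\}$ and integrate over $s\geq2V$. We get
\[
\int(\rho-2V)_+\,d\mu\leq4\,\E(\rho(\xi_0)-\rho(\xi_t))_+\leq2\theta,
\]
and so $\int_{\{\rho>4V\}}\rho\,d\mu\leq4\theta$. Given $\varepsilon\in(0,1)$, we can therefore find a Borel map $h$ with finitely many values $y_1,\dots,y_r$, all within distance $4V$ of $y_0$, such that
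\begin{equation}\label{e22}
\int d_Y(f,h)\,d\mu\leq4\theta+\varepsilon .
\end{equation}

Next we smooth $h$. On the simplex $\Sigma$ of probability vectors in $\R^r$, define $F(w):=\beta(\sum_jw_j\delta_{y_j})$. Then $d_Y(F(w),F(w'))\leq4V\|w-w'\|_{\ell_1}$. Let $\iota(x)\in\Sigma$ be the $j$-th basis vector when $h(x)=y_j$, and put $w:=P_t\iota$. By \eqref{e12}, $w$ is continuously differentiable and Lipschitz. For $z\in\Sigma$ consider the Lipschitz map
\[
h'(x):=F\big((1-\varepsilon)w(x)+\varepsilon z\big).
\]
By Fubini's theorem we can fix $z$ such that, for almost every $x$, the map $F$ is differentiable at $(1-\varepsilon)w(x)+\varepsilon z$. At such a point, $\md F$ is a seminorm on the vectors with coordinate sum zero. It is bounded by $4V\|\cdot\|_{\ell_1}$, and it defines a tangent normed space of $Y$. Since $\E M_t=0$, formula \eqref{e12} gives
\[
Dw(x)v=\E\big[\langle M_t,v\rangle\big(\iota(\Phi_t(x))-e_1\big)\big].
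\]
The vector $\iota(\Phi_t(x))-e_1$ has seminorm at most $8V$. By \eqref{e13} and Theorem \ref{pisier}$(b)$, it follows that $|dh'|\leq8KV/\sqrt{2t}$ almost everywhere. Proposition \ref{smooth} and the choice of $C_1$ now give $V_1(h')\leq V/2$.

Finally, $\beta$ is contracting, so
\[
\int d_Y(h,h')\,d\mu\leq\E\,d_Y(h(\xi_0),h(\xi_t))+8V\varepsilon\leq\theta+2\int d_Y(f,h)\,d\mu+8V\varepsilon .
\]
Together with \eqref{e22}, this yields
\[
V\leq V_1(h')+2\int d_Y(f,h')\,d\mu\leq\frac V2+2(13\theta+3\varepsilon+8V\varepsil).
\]
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\section{Proof of the main theorems}

We continue to write $\lambda=\lambda_1(X)$.

\begin{proof}[Proof of Theorem \ref{t1}]
The space $Y$ contains a geodesic segment, and the infimum defining $\lambda_1(X)$ may be taken over bounded functions. This gives the upper bound.

For the lower bound we must prove that $V_2(f)^2\leq4\lambda^{-1}\|df\|_2^2$. By Lemma \ref{approx} we may assume that $X$ is regular. By Lemma \ref{euclid}, $\md f_x(v)=|A(x)v|$ almost everywhere for a bounded Borel field $A$ of positive matrices, and then $|df|=\|A\|_{S_2}$. Put $A_\varepsilon:=(\chi_\varepsilon*A^2)^{1/2}$. Let $D_\varepsilon$ be the function
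\[
D(x,y):=\tfrac12d_Y(f(x),f(y))^2
\]
mollified by $\chi_\varepsilon$ in both variables. The quadruple inequality \eqref{e9} says that
\begin{multline*}
|D(x+sv,y+sw)-D(x+sv,y)-D(x,y+sw)+D(x,y)|\\
\leq d_Y(f(x+sv),f(x))\,d_Y(f(y+sw),f(y)).
\end{multline*}
Mollify, divide by $s^2$, and let $s\to0$. By dominated convergence and Jensen's inequality,
\[
|\partial_x\partial_yD_\varepsilon(x,y)(v,w)|\leq|A_\varepsilon(x)v|\,|A_\varepsilon(y)w| .
\]
At each $(x,y)$ the bilinear form on the left can thus be written as $\langle A_\varepsilon(x)v,UA_\varepsilon(y)w\rangle$ with $\|U\|\leq1$. Consequently, for every matrix $Q$,
\[
\Big|\sum_i\partial_x\partial_yD_\varepsilon(x,y)(e_i,Qe_i)\Big|=\big|\tr\big(UA_\varepsilon(y)QA_\varepsilon(x)\big)\big|\leq\|A_\varepsilon(y)QA_\varepsilon(x)\|_{S_1}.
\]
Combining this with \eqref{e14} and \eqref{e17}, we obtain
\[
\E D_\varepsilon(\xi_0,\xi_t)-\E D_\varepsilon(\xi_0,\xi_0)\leq\|A_\varepsilon\|_2^2\int_0^te^{-\lambda s/2}\,ds\leq\frac2\lambda\int\chi_\varepsilon*|df|^2\,d\mu .
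\]
Let $\xi'$ have law $\mu$ and be independent of $\xi_0$ and $W$. Then $(\xi_0,\Phi_t(\xi'))$ has law $\mu\otimes\mu$, and $|\xi_t-\Phi_t(\xi')|\leq e^{-\alpha t}|\xi_0-\xi'|$. Hence $\E D_\varepsilon(\xi_0,\xi_t)\to\iint D_\varepsilon\,d\mu\,d\mu$ as $t\to\infty$. Now let $\varepsilon\to0$. Since $D$ vanishes on the diagonal, we get $\frac12V_2(f)^2\leq2\lambda^{-1}\|df\|_2^2$, as required.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
Integrating \eqref{e10} in $z$ gives $\int d_Y(f,c(f_*\mu))^2\,d\mu\leq\frac12V_2(f)^2$. Apply Theorem \ref{t1} and the lower bound for $\lambda_1(X)$ from \cite{bk,bkl,sz}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Proposition \ref{expander} and Lemma \ref{move} give
\begin{equation}\label{e23}
V_1(f)\leq52\sqrt{2C_1}\,\lambda^{-1/2}\|df\|_1
\end{equation}
for regular spaces, and hence for all log-concave spaces by Lemma \ref{approx}. The constant depends only on $q$ and $K$, so it is universal for complete CAT(0)-spaces.

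Choose $y_0\in Y$ such that $\rho:=d_Y(f,y_0)$ has integral at most $V_1(f)$, and let $m_\rho$ be a median of $\rho$. Then $m_\rho\leq2V_1(f)$, and $|\nabla\rho|\leq\lip f$ almost everywhere. For $R>0$ put $\rho_R:=\min\{|\rho-m_\rho|,R\}$. The Lipschitz function $u:=\operatorname{sign}(\rho-m_\rho)\rho_R^p$ has median zero. By \eqref{e23} for the screen $\R$ and H\"older's inequality,
\[
\|\rho_R\|_p^p=\|u\|_1\leq V_1(u)\leq Cp\lambda^{-1/2}\|\rho_R\|_p^{p-1}\|\lip f\|_p
\]
with a universal $C$. Let $R\to\infty$ and use $V_p(f)\leq2\|\rho\|_p$. We find that
\begin{equation}\label{e24}
V_p(f)\leq4V_1(f)+2Cp\lambda^{-1/2}\|\lip f\|_p .
\end{equation}
Note that \eqref{e24} holds for every screen. The theorem follows from \eqref{e23} and \eqref{e24}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
Theorem \ref{t2}, Lemma \ref{rank}, and \eqref{e6} give \eqref{e1}. So \eqref{e2} implies \eqref{e5}. Since the center of mass is contracting,
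\[
\int d_Y(f,c(f_*\mu))\,d\mu\leq V_1(f)\leq V_p(f).
\]
By Markov's inequality, $\obsc_Y(X;-\kappa)\leq\kappa^{-1}\obin_Y(X)$, so \eqref{e5} implies \eqref{e4}. The observable diameter is at most twice the observable central radius, so \eqref{e4} implies \eqref{e3}. Finally, \eqref{e3} implies \eqref{e2} because $\R\in\mathcal H_k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
(1) We use the cone construction of \cite{gromovcat,kondo}, with a torus in place of a graph. By the Conway--Thompson theorem \cite[Chapter II, \S9]{mh}, there is a self-dual lattice $\Gamma\subset\R^n$ whose shortest nonzero vector has length $s\geq c\sqrt n$. Put $T:=\R^n/((2\pi/s)\Gamma)$. The dual of $(2\pi/s)\Gamma$ has shortest vector of length $s^2/(2\pi)$, so
\[
\lambda_1(T)=s^4\geq c^4n^2 .
\]
The torus $T$ is compact and flat, and it has no closed geodesic shorter than $2\pi$. It is therefore CAT(1), and the Euclidean cone $Y$ over $T$ is a complete CAT(0)-space \cite[II.4.16 and II.3.14]{bh}.

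Let $f:T\to Y$ be the inclusion as the unit sphere of the cone, so that
\[
d_Y(f(x),f(y))=2\sin\big(\min\{d_T(x,y),\pi\}/2\big).
\]
Then $|df|^2=n$. The injectivity radius of $T$ is $\pi$, so each ball of radius $\pi/2$ has measure at most $2^{-n}$. Hence $V_2(f)^2\geq1$ and $\lambda_1(T;Y)\leq2n$.

(2) By \eqref{e24}, the lower bound follows from $V_1(f)\leq C\sqrt{\log(2n)/\lambda}\,\|df\|_2$. To prove this, we may assume that $X$ is regular. Put $v(t):=\E V_1(f\circ\Phi_t)$. Then $v(0)=V_1(f)$, and $v(t)\to0$ as $t\to\infty$. Apply Lemma \ref{move} to each realization of $f\circ\Phi_t$, using an independent flow run for time $\tau$. This gives
\[
v(t)\leq v(t+\tau)+2\sqrt{2\tau}\,\E\|d(f\circ\Phi_t)\|_1 .
\]
By \eqref{e8} and by \eqref{e16} with $A=B=I$,
\[
\E\|d(f\circ\Phi_t)\|_1\leq\E\big[|df|(\xi_t)\|Q_t\|\big]\leq\min\{1,\sqrt n\,e^{-\lambda t/2}\}\,\|df\|_2 .
\]
Take a first step of length $\log(2n)/\lambda$ and all further steps of length $1/\lambda$. Summing over the steps gives the required inequality.

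For the upper bound, let $\mu$ have density $2^{-n}e^{-\sum_i|x_i|}$, so that $\lambda_1(X)=1/4$. The identity map $f:\R^n\to\ell_\infty^n$ has $|df|^2=\E\max_iG_i^2\leq C\log(2n)$. By Jensen's inequality, $V_2(f)\geq\int\max_i|x_i|\,d\mu\geq c\log(2n)$. Hence $\lambda_1(X;\ell_\infty^n)\leq C'/\log(2n)$ for a universal $C'$, which completes the proof.
\end{proof}

\end{document}
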